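# Lower Bounds for Real Quasi-Equiangular Frames: A Stable Parity Obstruction and an Improved Welch Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equiangular tight frames (ETFs) attain the Welch bound $\mu_E$, but real ones exist for few sizes $n\times N$. Quasi-equiangular frames (QEFs) relax them by allowing an error $\varepsilon$ in every Gram entry. We ask how small this tolerance can be. Let $\Delta$ be the distance from $1/\mu_E$ to the nearest odd integer. For real frames with $N\ge 6n\log_2 n$, we prove that every QEF has $\varepsilon\ge c\Delta/(n\sqrt{\log n})$, and that every unit-norm frame has coherence $\mu$ with $\mu^2/\mu_E^2-1\ge c\Delta/(n\log n)$. The second inequality improves the Welch bound by an inverse-polynomial amount for almost all sizes in the Gerzon range. On explicit infinite families, the two bounds are attained up to factors of order $\sqrt{\log n}$ and $\log n$, respectively. On a subfamily with polynomially small $\Delta$, we determine the least tolerance up to a constant factor. The proofs rest on a stable form of Neumann's parity theorem.

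## I. Introduction

Frames of low coherence are used in coding, fingerprinting and compressive sensing. The ideal case is an ETF, whose coherence equals the Welch bound [2], [3]. Real ETFs are scarce: when $N>2n$, a theorem of Neumann forces $1/\mu_E$ to be an odd integer [4], [5]. Shi, Zhang and Wang [1] proposed QEFs as a flexible substitute. They estimate the restricted isometry constant for small tolerance and recover the ETF value as the tolerance tends to zero, but they do not determine which tolerances occur. Bryant and Ó Catháin [6] gave constructions for a nearly identical notion.

Where no ETF exists, compactness shows that the least tolerance is positive and that the Welch bound is not attained. It gives no estimate of either gap. Better coherence bounds are known outside the *Gerzon range*
$$n+\sqrt{2n+\tfrac14}+\tfrac12\le N\le \tfrac12 n(n+1),$$
namely the Bukh–Cox bound [7] below it and the orthoplex and Levenshtein bounds above it. Fickus, Jasper and Mixon [8, Sec. 1.3] pointed out that no quantitative improvement was known for any size inside it. The closest later work we know is by Sivashankar, Tang and Wakhare [9, Cor. B.4]. They exclude, with an explicit tolerance, $n+1$ nearly equiangular vectors in $\mathbb R^n$ at the single correlation $1/\sqrt{n+2}$, for even $n\ge4$ with $n+2$ not a square.

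In this paper we make Neumann's obstruction quantitative for general real frames with $N\ge 2n+2$. For almost all sizes in the Gerzon range, both the least tolerance and the relative excess over the Welch bound turn out to be at least $n^{-1-o(1)}$. Examples show that this exponent cannot be improved for all sizes with $\Delta>1/2$. We know of no earlier inverse-polynomial bound for general sizes in this range.

Section II states the results. Section III proves the lower bounds, and Section IV gives the examples.

All vectors are real. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the sum of the singular values. The identity and all-ones matrices are $I$ and $J$. Logarithms are natural unless a base is shown, $c$ is a positive absolute constant, and $d(x)$ is the distance from $x$ to the nearest odd integer.

## II. QEFs and Their Least Tolerance

### A. Definitions

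For $N>n$ put
$$\mu_E=\sqrt{\frac{N-n}{n(N-1)}},\qquad \lambda=\frac1{\mu_E},\qquad \Delta=\Delta(n,N)=d(\lambda).$$
Thus
$$\lambda^2=n+\frac{n(n-1)}{N-n},\tag{1}$$
and $n\le\lambda^2<2n$ whenever $N>2n$.

**Definition 1** ([1]). A frame $\phi_1,\dots,\phi_N$ for $\mathbb R^n$, with Gram entries $\mu_{ij}=\langle\phi_i,\phi_j\rangle$, is a *QEF with tolerance $\varepsilon$* if
$$|\mu_{ii}-1|\le\varepsilon\quad\text{for all } i,\qquad \big||\mu_{ij}|-\mu_E\big|\le\varepsilon\quad\text{for all } i\ne j.$$

Let $\varepsilon^*(n,N)$ be the infimum of the tolerances that occur. Let $\mu^*(n,N)$ be the least coherence $\max_{i\ne j}|\mu_{ij}|$ of $N$ unit vectors in $\mathbb R^n$, which is the coherence of a Grassmannian frame. We measure its excess over the Welch bound by
$$\zeta^*(n,N)=\frac{\mu^*(n,N)^2}{\mu_E^2}-1.$$

### B. The Lower Bounds

The bounds contain a free integer $R$, the number of frame vectors examined at a time. For $2n+2\le R\le N$ define
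$$\beta_R(n,N)=\frac{R-2n}{2R}\,\min\Big\{\Delta(n,N),\ \tfrac14(6R)^{-4n/(R-2n)}\Big\}.\tag{2}$$

**Theorem 1.** *If $2n+2\le R\le N$, then*
$$\varepsilon^*(n,N)\ge\frac{\mu_E\,\beta_R(n,N)}{\sqrt R}.$$

**Theorem 2.** *(a) If $2n+2\le R\le N$, then*
$$\zeta^*(n,N)\ge\frac{\beta_R(n,N)}{2R}.$$
*(b) If $n<N\le 2n-2$, then*
$$\zeta^*(n,N)\ge\frac{\beta_N(N-n,N)^2}{6N}.$$

A suitable choice of $R$ gives the following form.

**Corollary 1.** *Let $n\ge2$ and $\Delta>0$, and put*
$$L=\max\Big\{1,\frac{\log n}{\log(2/\Delta)}\Big\}.$$
*If $N\ge6nL$, then*
$$\varepsilon^*\ge\frac{\Delta}{2600\,n\sqrt L},\qquad \zeta^*\ge\frac{\Delta}{13000\,nL}.\tag{3}$$
*Here $L\le\log_2n$ always, and $L\le1/\gamma$ if $\Delta\le n^{-\gamma}$ with $0<\gamma\le1$.*

**Corollary 2.** *As $x\to\infty$, all but a proportion $O(1/\log x)$ of the pairs $(n,N)$ in the Gerzon range with $x\le n\le2x$ satisfy*
$$\varepsilon^*\ge\frac{c}{n\log^{3/2}n},\qquad \zeta^*\ge\frac{c}{n\log^2n}.$$

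*Remark 1.* The gaps are at least inverse-polynomial for every pair with $N\ge3n\ge6$ that fails Neumann's condition. Indeed, let $\ell\neq\lambda$ be an odd integer nearest to $\lambda$. Then $(N-n)(\lambda^2-\ell^2)$ is a nonzero integer and $\lambda+\ell\le4\sqrt n$, so $\Delta\ge1/(4N\sqrt n)$. Now take $R=3n$ in Theorems 1 and 2.

*Remark 2.* No bound in terms of $\Delta$ alone can hold at $N=2n$, where there are real ETFs with irrational $\lambda$ [3]. The restriction to real frames is also needed, because complex ETFs obey no such parity condition.

### C. Sharpness of the Bounds

**Theorem 3.** *The following hold for all sufficiently large $n$ of the stated forms.*

*(a) Let $q$ be an odd prime power, $n=q^2-q+1$, and $N=q^3+1-j$ with $1\le j\le(q^3+1)/2$. Then $\Delta>0$ and*
$$\frac{c\,\Delta}{n\sqrt{\log n}}\le\varepsilon^*\le\frac{\Delta}{n}.$$
*If also $j\le n^{3/2-\gamma}$ with $0<\gamma\le1$, then*
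$$\frac{c\sqrt\gamma\,\Delta}{n}\le\varepsilon^*\le\frac{\Delta}{n}.$$

*(b) Suppose that either $n=q^2+q+1$ and $N=(q+1)n$ for a prime power $q\equiv3\pmod4$, or $n=4^t$ and $N=n^2/2$. Then $\Delta>1/2$ and*
$$\frac{c}{n\log n}\le\zeta^*\le\frac3n.$$

*Remark 3.* Both families in (b) lie in the Gerzon range, and neither admits a real ETF. For them, Theorem 3 determines the second-order term of the Grassmannian coherence up to a logarithmic factor.

## III. The Proof of the Lower Bounds

### A. A Stable Form of Neumann's Theorem

A *Seidel matrix* is a symmetric matrix with zero diagonal and off-diagonal entries $\pm1$. Neumann's argument shows that an eigenvalue with multiplicity more than half the order, and at least two, is an odd integer. The next lemma replaces exact multiplicity by closeness in $\|\cdot\|_*$.

The proof uses the fact that the nonzero eigenvalues of an integer matrix have product at least one in modulus. This device is borrowed from Lück's approximation theorem [10]. Thom [11] combined it with Diophantine approximation in the study of integral group rings.

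**Lemma 1.** *Let $r\ge1$ and $R\ge2r+2$ be integers, and let $0<\theta\le R$. For every Seidel matrix $S$ of order $R$ and every real $R\times R$ matrix $B$ of rank at most $r$,*
$$\|S+\theta I-B\|_*\ge\frac{R-2r}{2}\,\min\Big\{d(\theta),\ \tfrac14(6R)^{-4r/(R-2r)}\Big\}.$$

*Proof.* Order the eigenvalues $x_1,\dots,x_R$ of $S$ so that $|x_1+\theta|\ge\dots\ge|x_R+\theta|$. These numbers are the singular values of $S+\theta I$. By Mirsky's theorem [12], the $\|\cdot\|_*$-distance from a matrix to the matrices of rank at most $r$ is the sum of all but its $r$ largest singular values. Hence
$$W:=\sum_{i>r}|x_i+\theta|\le\|S+\theta I-B\|_*.$$
Put $u=(6R)^{2r/(R-2r)}>1$ and $Q=2u$. Suppose, for a contradiction, that
$$W<\frac{R-2r}{2}\min\{d(\theta),Q^{-2}\}.\tag{4}$$
In particular $d(\theta)>0$.

By Dirichlet's approximation theorem, there are integers $a,b$ with $1\le b\le Q$ and $|b\theta-a|\le1/Q$. The integer matrix $Y=bS+aI$ has eigenvalues $y_i=bx_i+a$, which satisfy
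$$|y_i|\le Q\,|x_i+\theta|+1/Q.\tag{5}$$

We first show that at most $(R-2r)/2$ indices $i>r$ have $y_i=0$. If $y_i=0$, then $x_i=-a/b$ is a rational algebraic integer, so it is an integer. There are two cases.

- If $a/b$ is even, then $S+(a/b)I\equiv J-I\pmod2$. This matrix has rank at least $R-1$ over $\mathbb F_2$, hence also over $\mathbb R$. So the number of such indices is at most $1\le(R-2r)/2$.
- If $a/b$ is odd, then each such index contributes at least $d(\theta)$ to $W$. By (4), there are fewer than $(R-2r)/2$ of them.

Therefore the set $\mathcal I=\{i>r:y_i\ne0\}$ has size
$$m\ge R-r-\frac{R-2r}{2}=\frac R2.$$
By (4) we have $W<mQ^{-2}$, so (5) gives
$$\frac1m\sum_{i\in\mathcal I}|y_i|\le\frac{QW}{m}+\frac1Q<\frac2Q=\frac1u.$$
The arithmetic–geometric mean inequality now yields
$$\prod_{i\in\mathcal I}|y_i|<u^{-m}\le u^{-R/2}.$$

At most $r$ nonzero eigenvalues of $Y$ remain. Since $|x_i|\le R$ and $\theta\le R$, inequality (5) bounds each of them in modulus by $2RQ+1\le6Ru$. Consequently
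$$0<\prod_{y_i\ne0}|y_i|<u^{-R/2}(6Ru)^r=(6R)^r\,u^{-(R-2r)/2}=1.$$
But this product is the modulus of the lowest nonzero coefficient of the characteristic polynomial of $Y$, which is an integer. This contradiction proves the lemma. ∎

### B. The Proof of Theorem 1

Given $N$ vectors in $\mathbb R^n$ with Gram matrix $G=(\mu_{ij})$, let $S$ be the Seidel matrix with $S_{ij}=\operatorname{sign}\mu_{ij}$ for $i\ne j$, where $\operatorname{sign}0=1$. Define
$$E=S+\lambda I-\lambda G.$$
Its entries are
$$E_{ii}=\lambda(1-\mu_{ii}),\qquad E_{ij}=S_{ij}\big(1-\lambda|\mu_{ij}|\big)\quad(i\ne j).\tag{6}$$

Let $2n+2\le R\le N$, and let $\Lambda$ be any set of $R$ indices. The principal submatrix $G_\Lambda$ has rank at most $n$, and $\lambda<\sqrt{2n}\le R$. Lemma 1, with $r=n$, $\theta=\lambda$ and $B=\lambda G_\Lambda$, gives
$$\|E_\Lambda\|_*\ge R\,\beta_R(n,N).\tag{7}$$

If the vectors form a QEF with tolerance $\varepsilon$, then every entry in (6) has modulus at most $\lambda\varepsilon$. Hence
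$$\|E_\Lambda\|_*\le\sqrt R\,\|E_\Lambda\|_F\le\lambda\varepsilon R^{3/2}.$$
Comparing with (7) proves Theorem 1. ∎

### C. The Proof of Theorem 2

Take $N$ unit vectors in $\mathbb R^n$ with coherence $\mu$, and define $G,S,E$ as above. Put $\zeta=\mu^2/\mu_E^2-1$ and $t_{ij}=\lambda|\mu_{ij}|$. Individual correlations may now be far below $\mu_E$, but we show that they are close to it on average.

Let $P$ be the orthogonal projection onto an $n$-dimensional subspace containing the range of $G$, and let $T=\lambda N/n$. Using $\operatorname{tr}G=N$ and $N^2/n=N+N(N-1)\mu_E^2$, we obtain
$$\|\lambda G-TP\|_F^2=\lambda^2\Big(\|G\|_F^2-\frac{N^2}{n}\Big)=\sum_{i\ne j}(t_{ij}^2-1).\tag{8}$$
The sum is therefore nonnegative, and each of its terms is at most $\zeta$. Its positive terms total at most $\zeta N(N-1)$, and so do the moduli of its negative terms. Thus
$$\sum_{i\ne j}|t_{ij}^2-1|\le2\zeta N(N-1).\tag{9}$$

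*(a)* The diagonal of $E$ vanishes, and $|E_{ij}|=|1-t_{ij}|\le|1-t_{ij}^2|$ for $i\ne j$. Averaging (9) over all $R$-element sets, we find one such set $\Lambda$ with
$$\|E_\Lambda\|_*\le\sum_{i,j\in\Lambda}|E_{ij}|\le2\zeta R(R-1).$$
The first inequality holds because each matrix unit has $\|\cdot\|_*$-norm one. Comparing with (7) gives $\zeta\ge\beta_R(n,N)/(2R)$.

*(b)* Since $(1-t)^2\le|1-t^2|$ for $t\ge0$, inequality (9) gives $\|E\|_F\le N\sqrt{2\zeta}$. Equation (8) gives $\|\lambda G-TP\|_F\le N\sqrt\zeta$. Therefore
$$\|S+\lambda I-TP\|_*\le(1+\sqrt2)\,N^{3/2}\sqrt\zeta.$$
Put $\lambda'=T-\lambda=\lambda(N-n)/n$. This is the reciprocal of the Welch bound for the size $(N-n)\times N$, and
$$-(S+\lambda I-TP)=(-S)+\lambda'I-T(I-P).$$
The matrix $I-P$ has rank $N-n$. The hypothesis gives $N\ge2(N-n)+2$, and hence $\lambda'\le N$. Lemma 1, applied to the Seidel matrix $-S$ with $R=N$, shows that this last matrix has $\|\cdot\|_*$-norm at least $N\beta_N(N-n,N)$. As $(1+\sqrt2)^2<6$, part (b) follows. ∎

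### D. The Proof of the Corollaries

For Corollary 1, take $R=\lceil6nL\rceil$ and $\rho=R/n$. Then
$$R\le N,\qquad R\le7nL,\qquad \rho\ge6,\qquad \rho-2\ge4L.$$
The function $\log(6\rho)/(\rho-2)$ decreases for $\rho\ge6$, so
$$\frac{4n\log(6R)}{R-2n}=\frac{4\log n}{\rho-2}+\frac{4\log(6\rho)}{\rho-2}\le\log\frac2\Delta+\log36.$$
The minimum in (2) is thus at least $\Delta/288$, and the factor before it is at least $1/3$. Hence $\beta_R\ge\Delta/864$. Also $\mu_E^2\ge5/(6n)$, because $N\ge6n$. Substituting in Theorems 1 and 2(a) gives (3). The two bounds on $L$ follow from $\Delta\le1$ and $\Delta\le n^{-\gamma}$, respectively.

For Corollary 2, there are $\Theta(x^3)$ pairs in all. Discard the $O(x^2\log x)$ pairs with $N<12x\log_2(2x)$. The others have $N\ge6n\log_2n$.

Fix one of the $O(x^2)$ remaining values of $N$, and regard $\lambda$ as a function of a real variable $n\in[x,2x]$. We have
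$$\lambda<2\sqrt x,\qquad \frac{d(\lambda^2)}{dn}=\frac{N(N-1)}{(N-n)^2}\ge1,$$
so $d\lambda/dn\ge1/(4\sqrt x)$. Only $O(\sqrt x)$ odd integers are relevant, and each lies within $\delta\le1$ of $\lambda$ for at most $8\delta\sqrt x+1$ integers $n$. Taking $\delta=1/\log x$, we discard $O(x/\log x)$ values of $n$ for this $N$. Every remaining pair has $\Delta>1/\log x$, and Corollary 1 applies. ∎

## IV. Examples

We test the bounds against exact constructions. In every family below, $N\ge6n\log_2n$ for large $n$, so the lower bounds in Theorem 3 follow from Corollary 1 once $\Delta$ is estimated. The frames in Examples 1–3 are known. What is new is that they are nearly optimal in the sense of Theorem 3.

**Example 1 (proof of Theorem 3(a)).** For each odd prime power $q$, Taylor's unitary two-graph [13] gives an ETF of $q^3+1=(q+1)n$ vectors in $\mathbb R^n$, where $n=q^2-q+1$. Its correlations are $\pm1/q$. Delete $j$ vectors while keeping a basis.

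Since $N-n=qn-j\ge(q-1)n/2$, equation (1) gives
$$0<\lambda^2-q^2=\frac{(q-1)j}{qn-j}\le\frac{2j}{n}\le q+1.$$
Hence $q<\lambda<q+1$, and
$$\Delta=\lambda-q\le\frac{j}{qn}\le\frac{j}{n^{3/2}}.$$
The remaining vectors form a QEF with tolerance
$$\frac1q-\frac1\lambda=\frac{\Delta}{q\lambda}\le\frac\Delta n.$$
If $j\le n^{3/2-\gamma}$, then $\Delta\le n^{-\gamma}$ and so $L\le1/\gamma$. This proves (a). At the other end, $j=(q^3+1)/2$ gives $\Delta=\sqrt{q^2+q+1}-q>1/2$.

**Example 2 (first family of Theorem 3(b)).** We use Construction 7 of [6]. For a prime power $q\equiv3\pmod4$, Paley's construction gives a real Hadamard matrix of order $q+1$. Index the coordinates of $\mathbb R^n$ by the $n=q^2+q+1$ points of the projective plane over $\mathbb F_q$. On each line, place the $q+1$ normalized columns of the Hadamard matrix. This gives $N=(q+1)n$ unit vectors.

Vectors on the same line are orthogonal. Two distinct lines share exactly one point, so all other correlations are $\pm1/(q+1)$. By (1), $\lambda^2=(q+1)^2+1$, whence
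$$\zeta^*\le\frac1{(q+1)^2}<\frac1n.$$
Since $q+1$ is even and $0<\lambda-(q+1)\le1/8$, we have $\Delta\ge7/8$.

**Example 3 (second family of Theorem 3(b)).** For $n=4^t\ge16$, Kerdock sets give $n/2+1$ orthonormal bases of $\mathbb R^n$ such that vectors from different bases have correlation $\pm n^{-1/2}$ [14]. Keep $n/2$ of these bases, so that $N=n^2/2$. By (1),
$$\lambda^2=n+\frac{2(n-1)}{n-2}\le n+3.$$
Thus $\zeta^*\le\lambda^2/n-1\le3/n$. Since $\sqrt n$ is even and $0<\lambda-\sqrt n\le3/8$, we have $\Delta\ge5/8$. This completes the proof of Theorem 3. ∎

**Example 4 (a QEF at the top of the Gerzon range).** Examples 2 and 3 contain orthogonal pairs, so they need tolerance at least $\mu_E$. In the spirit of de Caen's construction [15], a common component within each basis removes these pairs. Write the $n/2+1$ Kerdock bases as $\{b_{a,i}\}_{i=1}^n$, put $s=n^{-1/4}\le1/2$, and set
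$$\phi_{a,i}=\sqrt{1-s^2}\,b_{a,i}+s\,b_{a,1},\qquad 2\le i\le n.$$
These are $N=\frac12n(n+1)-1$ unit vectors.

Correlations with the same $a$ equal $n^{-1/2}$. The others have modulus within $(2s+2s^2)n^{-1/2}\le3n^{-3/4}$ of $n^{-1/2}$. Again $n<\lambda^2\le n+3$, so $\Delta\ge5/8$ and $|\mu_E-n^{-1/2}|\le\frac32n^{-3/2}$. An arbitrarily small perturbation ensures that the vectors span $\mathbb R^n$. For large $n=4^t$ and this $N$, we conclude that
$$\frac{c}{n\sqrt{\log n}}\le\varepsilon^*\le4n^{-3/4}.$$
So QEFs with $\varepsilon=o(\mu_E)$ exist one vector short of Gerzon's bound. Here our two estimates do not match.

## V. Conclusion

Neumann's parity condition continues to constrain real frames that are only approximately equiangular. When $N\ge6n\log_2n$ and $1/\mu_E$ stays away from the odd integers, the tolerance of a QEF and the relative excess over the Welch bound are both at least $1/n$, up to constant and logarithmic factors. Each exponent is attained on an infinite family of sizes.

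We have not decided whether the logarithms are needed when $\Delta$ is of order one, and we do not prove matching upper bounds for all sizes. The bounds for $N\ge2n+2$ say nothing when $\Delta=0$. The constants are not optimized.
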